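# Permutation-Based Multiple Contrast Tests in Heteroscedastic Factorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Studentized permutation tests compare restricted mean survival times (RMSTs) accurately in small samples. For multiple contrast tests, however, the permutation distribution converges to the wrong joint law, and a Bonferroni correction has been used instead. We show that in balanced designs this wrong law is the least favourable one. The result covers all-pairs and grand-mean contrasts, their interactions of any order, local Wald-type statistics of any rank, and orthogonal unions of such families. The uncorrected permutation procedure then controls the family-wise error rate asymptotically and in the strong sense, for all survival and censoring distributions, at every level below a positive bound that depends only on the hypotheses. For a single family, we determine exactly which allocations have this property. The main tool is a Tukey–Kramer inequality for Gaussian vectors with arbitrary unequal covariance matrices. The bound on the level is not explicit in general, but it is not needed for orthogonal ANOVA hypotheses and scalar all-pairs comparisons. For many-to-one comparisons, the procedure is invalid at every level and for every allocation.

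*Keywords:* Factorial design; Multiple testing; Permutation test; Restricted mean survival time; Tukey–Kramer inequality.

## 1 Introduction

A studentized permutation test keeps its level in finite samples if the data are exchangeable, and asymptotically if they are not.[1–3] Ditzhaus et al.[4] constructed such a test for two RMSTs, and Munko et al.[5] extended it to general factorial designs. In the simulations of the latter paper, it had the best type I error control among the global tests.

Munko et al. also studied multiple contrast tests. There, they found that the joint permutation limit of the local statistics differs from their joint sampling limit. They therefore combined permutation with a Bonferroni correction, which ignores the dependence between the statistics. Prepivoting[6] removes the mismatch, but it requires a second level of resampling or integration within each permutation.

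Error control does not require the two limits to agree. It suffices that the permutation limit has the larger critical value, whatever the unknown variances are. We ask when this is the case.

The question is one of least favourable configurations, and its classical instance is Tukey's conjecture. Hayter[7] proved that equal variances are least favourable for all pairwise comparisons of independent scalar estimates. Extensions are known for three correlated estimates,[8] for special correlation structures,[9] and for three mean vectors whose covariance has Kronecker form.[10] These results do not cover grand-mean contrasts, general interaction contrasts, or Wald-type statistics with unrelated covariance matrices. All three occur routinely in factorial designs.

Theorem 1 treats these cases together. It holds for any number of groups and uniformly in the covariance matrices, for all sufficiently large critical values. Theorem 2 turns it into a necessary and sufficient condition for the validity of the permutation procedure. To our knowledge, the inequality is new for the three cases just named. We do not prove it for all critical values. In particular, apart from the cases in Theorem 2(iii), we do not show that the admissible levels include 5%.

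Section 2 introduces the model and the procedure. Section 3 contains the main results, followed by a bound valid at every level and a negative result for many-to-one comparisons. Section 4 discusses the findings. All proofs are given in the supplement.

## 2 Statistical Inference

### 2.1 Factorial Survival Setup

We use the model of Munko et al.[5] The survival times $T_{ij}\sim S_i$ and censoring times $C_{ij}\sim G_i$, $j\le n_i$, $i\le k$, are mutually independent, and ties are allowed. We observe $X_{ij}=\min\{T_{ij},C_{ij}\}$ and the censoring status. The survival times are not deterministic, and $P(X_{i1}\ge\tau)>0$ and $P(T_{i1}<\tau)>0$ for a fixed $\tau>0$. With $n=\sum_i n_i$, we assume $n_i/n\to\kappa_i\in(0,1)$. The design is *balanced* if all $\kappa_i$ are equal.

Let $\boldsymbol\mu$ be the vector of RMSTs $\mu_i=\int_0^\tau S_i(t)\,dt$, and let $\widehat{\boldsymbol\mu}$ be its Kaplan–Meier estimator. The asymptotic covariance matrix $\boldsymbol\Sigma$ of $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\mu)$ is diagonal and positive definite. Its Greenwood-type estimator[5] is denoted by $\widehat{\boldsymbol\Sigma}$.

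For nonzero contrast matrices $\mathbf H_1,\dots,\mathbf H_L$, we test $\mathbf H_\ell\boldsymbol\mu=\mathbf c_\ell$ by means of

$$W_n(\mathbf H_\ell,\mathbf c_\ell)=n(\mathbf H_\ell\widehat{\boldsymbol\mu}-\mathbf c_\ell)'(\mathbf H_\ell\widehat{\boldsymbol\Sigma}\mathbf H_\ell')^+(\mathbf H_\ell\widehat{\boldsymbol\mu}-\mathbf c_\ell).$$

### 2.2 The Permutation Procedure and its Asymptotic Behaviour

Let $p_\ell$ be the upper tail probability of $\chi^2_{\operatorname{rank}(\mathbf H_\ell)}$ at $W_n(\mathbf H_\ell,\mathbf c_\ell)$. Let $W_n^\pi(\mathbf H_\ell)$ and $p_\ell^\pi$ be the corresponding quantities, with $\mathbf c_\ell=\mathbf 0$, after one uniformly random permutation of the pooled observations. For $\alpha\in(0,1)$, put

$$\beta_n=\max\{\beta\in[0,1]: P(\min_\ell p_\ell^\pi<\beta\mid\text{data})\le\alpha\}.$$

The *permutation procedure* rejects the $\ell$th hypothesis if $p_\ell<\beta_n$. This is a minimum-$p$ procedure of Westfall–Young type.[11] We call it *valid at level $\alpha$* if, for all distributions in the model and all $\mathbf c_\ell$, the probability of rejecting a true hypothesis has limit superior at most $\alpha$.

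For a positive definite diagonal matrix $\mathbf D$ and $\mathbf Z\sim\mathcal N_k(\mathbf 0,\mathbf D)$, define

$$Q_\ell(\mathbf D)=(\mathbf H_\ell\mathbf Z)'(\mathbf H_\ell\mathbf D\mathbf H_\ell')^+\mathbf H_\ell\mathbf Z,\qquad f(\beta,\mathbf D)=P\big(\exists\ell: Q_\ell(\mathbf D)>\chi^2_{\operatorname{rank}(\mathbf H_\ell),1-\beta}\big).$$

Write $\mathbf D_\kappa=\operatorname{diag}(1/\kappa_1,\dots,1/\kappa_k)$. We use the following two limits from Munko et al.:[5]

$$(W_n(\mathbf H_\ell,\mathbf H_\ell\boldsymbol\mu))_\ell\xrightarrow{d}(Q_\ell(\boldsymbol\Sigma))_\ell,\qquad (W_n^\pi(\mathbf H_\ell))_\ell\xrightarrow{d^*}(Q_\ell(\mathbf D_\kappa))_\ell. \tag{1}$$

The second convergence is conditional on the data, in probability. The first limit is their Theorem 4. The second is their display (8): the permutation covariance matrix is a multiple of $\mathbf D_\kappa-\mathbf 1\mathbf 1'$, and contrasts annihilate $\mathbf 1\mathbf 1'$.

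**Proposition 1.**

(i) *If all $S_i$ coincide, all $G_i$ coincide and all $\mathbf c_\ell=\mathbf 0$, the probability of any rejection is at most $\alpha$ for every sample size.*

(ii) *The equation $f(\beta,\mathbf D_\kappa)=\alpha$ has a unique solution $\beta(\alpha)\le\alpha$, and $\beta_n\to\beta(\alpha)$ in probability. The limit superior of the family-wise error rate is at most $f(\beta(\alpha),\boldsymbol\Sigma)$. This value is its limit if all hypotheses are true.*

(iii) *The procedure is valid at level $\alpha$ if and only if $f(\beta(\alpha),\mathbf D)\le\alpha$ for every $\mathbf D$.*

Thus validity means that the allocation matrix $\mathbf D_\kappa$ is a least favourable variance pattern.

## 3 Multiple Tests

### 3.1 Standard Families of Hypotheses

For a factor with $a\ge3$ levels, the normalized Tukey-type and Grand-mean-type contrasts are

$$\mathcal T_a=\{(\mathbf e_i-\mathbf e_j)/\sqrt2: i<j\},\qquad \mathcal G_a=\big\{\sqrt{a/(a-1)}\,(\mathbf e_i-\mathbf 1_a/a): i\le a\big\}.$$

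A *product set* is a set

$$\mathcal H=\{h_1\otimes\dots\otimes h_d: h_s\in\mathcal F_s\}\subset\mathbb R^A,\qquad A=a_1\cdots a_d,$$

where $d\ge1$ and each $\mathcal F_s$ is $\mathcal T_{a_s}$ or $\mathcal G_{a_s}$.

Let $k=Ab$, and let $\mathbf M\in\mathbb R^{p\times b}$ have rank $p$. After a suitable ordering of the groups, the matrices $h'\otimes\mathbf M$, $h\in\mathcal H$, form a *standard family*. Two-level factors, and factors that are averaged out or tested jointly, go into $\mathbf M$. The limits in (1) depend only on the row spaces of the hypothesis matrices, so any matrices with the same row spaces may be used.

An *orthogonal union* is a union of standard families and single contrast matrices such that $\mathbf H_\ell\mathbf H_m'=\mathbf 0$ whenever $\mathbf H_\ell$ and $\mathbf H_m$ belong to different components.

**Example 1.** In a one-way layout, the rows of the Tukey-type and of the Grand-mean-type matrix form standard families. In an $a\times b$ layout with $a,b\ge3$ and $\mathbf P_a=\mathbf I_a-\mathbf 1_a\mathbf 1_a'/a$, further examples are:

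- the rows of the interaction matrix $\mathbf P_a\otimes\mathbf P_b$;
- all tetrad contrasts $(\mathbf e_i-\mathbf e_{i'})'\otimes(\mathbf e_j-\mathbf e_{j'})'$;
- all pairwise comparisons of profiles, $(\mathbf e_i-\mathbf e_{i'})'\otimes\mathbf I_b$;
- all pairwise tests of parallel profiles, $(\mathbf e_i-\mathbf e_{i'})'\otimes\mathbf P_b$.

The three ANOVA matrices $\mathbf H_A,\mathbf H_B,\mathbf H_{AB}$ form an orthogonal union. So do the pairwise comparisons of both sets of marginal means together with all tetrads.

### 3.2 A Tukey–Kramer Inequality for Wald-Type Statistics

Let $\mathbf Y_1,\dots,\mathbf Y_A$ be independent, with $\mathbf Y_i\sim\mathcal N_p(\mathbf 0,\boldsymbol\Lambda_i)$ and $\boldsymbol\Lambda_i$ positive definite. For $h=(h^{(1)},\dots,h^{(A)})'\in\mathcal H$, put

$$\mathbf Y_h=\sum_i h^{(i)}\mathbf Y_i,\qquad \boldsymbol\Gamma_h=\operatorname{Cov}(\mathbf Y_h),\qquad Q_h=\mathbf Y_h'\boldsymbol\Gamma_h^{-1}\mathbf Y_h.$$

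Define $T_q(\boldsymbol\Lambda)=P(\max_{h\in\mathcal H}Q_h>q)$. We write $T_q(\mathbf I)$ for its value when all $\boldsymbol\Lambda_i=\mathbf I_p$.

**Theorem 1.** *For every product set $\mathcal H$ and every $p\ge1$, there is a finite $q_0$ such that*

$$T_q(\boldsymbol\Lambda)\le T_q(\mathbf I)$$

*for all $q\ge q_0$ and all positive definite $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_A$. Equality holds if and only if the $\boldsymbol\Lambda_i$ coincide.*

The matrices need not be proportional or commute, and $q_0$ does not depend on them. This uniformity is the main difficulty. Near the homoscedastic model, the difference of the two sides vanishes to second order, so a comparison of leading tail terms is not enough.

### 3.3 Validity of the Permutation Procedure

For a diagonal $\mathbf D\in\mathbb R^{Ab\times Ab}$, let $\mathbf D^{(1)},\dots,\mathbf D^{(A)}$ be its diagonal blocks of size $b$.

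**Theorem 2.**

(i) *For every orthogonal union, there is an $\alpha_0>0$, depending only on the hypothesis matrices, such that the permutation procedure is valid at all levels $\alpha\le\alpha_0$ in balanced designs.*

(ii) *For a single standard family, $\alpha\le\alpha_0$ and an arbitrary allocation, the procedure is valid if and only if*

$$\mathbf M\mathbf D_\kappa^{(i)}\mathbf M'\ \text{ does not depend on } i. \tag{2}$$

*If (2) holds and all hypotheses are true, the limiting error rate equals $\alpha$ when the matrices $\mathbf M\boldsymbol\Sigma^{(i)}\mathbf M'$ coincide. It is smaller otherwise.*

(iii) *Part (i) holds for all $\alpha\in(0,1)$ if each component is a single matrix or a standard family with $\mathcal H=\mathcal T_a$ and $p=1$.*

For $b=1$, condition (2) says that the design is balanced. For comparisons of marginal means, it says that the rows have equal harmonic means of their allocation fractions. For comparisons of profiles, it requires balance within each column. Part (iii) follows from the inequalities of Hayter[7] and Royen[12] and does not use Theorem 1.

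**Simultaneous confidence regions.** Whenever the procedure is valid, the regions

$$\{\boldsymbol\xi\in\operatorname{range}(\mathbf H_\ell): W_n(\mathbf H_\ell,\boldsymbol\xi)\le\chi^2_{\operatorname{rank}(\mathbf H_\ell),1-\beta_n}\}$$

cover all $\mathbf H_\ell\boldsymbol\mu$ simultaneously with asymptotic probability at least $1-\alpha$. This follows by taking $\mathbf c_\ell=\mathbf H_\ell\boldsymbol\mu$, since $\beta_n$ does not depend on the $\mathbf c_\ell$.

**A bound at every level.** Part of the dependence can be used without restricting the level or the allocation. Put $\rho_s=1/2$ if $\mathcal F_s=\mathcal T_{a_s}$, and $\rho_s=1/(a_s-1)$ if $\mathcal F_s=\mathcal G_{a_s}$. Order the factors so that $\rho_1\ge\dots\ge\rho_d$, and let $L_s=|\mathcal F_s|$. Define

$$\pi_q(r)=P(|\mathbf U|^2>q,\ |\mathbf V|^2>q)$$

for jointly Gaussian standard normal vectors in $\mathbb R^p$ with $\operatorname{Cov}(\mathbf U,\mathbf V)=\sqrt r\,\mathbf I_p$.

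**Proposition 2.** *For every standard family, every $\mathbf D$ and every $\beta\in(0,1)$, with $q=\chi^2_{p,1-\beta}$,*

$$f(\beta,\mathbf D)\le L\beta-\sum_{s=1}^d(L_s-1)L_{s+1}\cdots L_d\,\pi_q(\rho_s^2).$$

Hence the Hunter–Worsley bound,[13,14] evaluated in the homoscedastic model, remains valid under any heteroscedasticity. It yields a local level larger than $\alpha/L$.

**Many-to-one comparisons.** Dunnett-type contrasts cannot be added to the standard families.

**Proposition 3.** *Let $k\ge3$ and $\mathbf H_\ell=(\mathbf e_{\ell+1}-\mathbf e_1)'$, $\ell\le k-1$. For every allocation and every $\alpha\in(0,1)$,*

$$\sup_{\mathbf D}f(\beta(\alpha),\mathbf D)=1-(1-\beta(\alpha))^{k-1}>\alpha.$$

*In balanced designs, this supremum tends to one as $k\to\infty$.*

## 4 Discussion

The permutation distribution reproduces the dependence induced by the allocation and loses the dependence induced by unequal survival and censoring distributions. Theorem 2 shows that, for the usual symmetric families and small levels, balance makes this loss conservative. For a single family, condition (2) identifies the exact form of balance that is needed. These conclusions use only the limits (1), so they also apply to other estimands for which those limits hold.

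Three limitations remain. First, the proof gives no useful numerical value of $\alpha_0$. We conjecture that Theorem 1 holds for all $q>0$, but have not proved this. At conventional levels, the guarantees obtained here are Theorem 2(iii) and Proposition 2. Second, the procedure is conservative under heteroscedasticity, whereas the groupwise bootstrap[5] is asymptotically exact. Third, the finite-sample guarantee concerns complete exchangeability only, and we have not studied small-sample behaviour by simulation.

# Supplementary materials

## A Proofs

### A.1 Proof of Proposition 1

(i) Given the unordered pooled sample, the observed arrangement is uniformly distributed and $\beta_n$ is fixed. The claim follows from the definition of $\beta_n$.

(ii) The minimum of the limiting $p$-values is a continuous function of $\mathbf Z$ with range $(0,1]$. Since $\mathbf Z$ has full support and each $p$-value is uniform, $f(\cdot,\mathbf D)$ is continuous and strictly increasing from $0$ to $1$. Moreover, $f(\beta,\mathbf D)\ge\beta$. The second limit in (1) therefore gives $\beta_n\to\beta(\alpha)\le\alpha$ in probability. The first limit and Slutsky's lemma give the remaining claims.

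(iii) Sufficiency follows from (ii). For necessity, fix $\mathbf D$ and put $C_{ij}=2\tau$. Let $T_{ij}$ take the values $\tau/2,3\tau/4,\tau$ with probabilities $w_i,1-2w_i,w_i$, where $w_i=\varepsilon\kappa_iD_{ii}$ and $\varepsilon>0$ is small. All RMSTs equal $3\tau/4$, and $\Sigma_{ii}=\operatorname{Var}(T_{i1})/\kappa_i=\varepsilon\tau^2D_{ii}/8$. As $f$ is invariant under scaling of $\mathbf D$, the limiting error rate for $\mathbf c_\ell=\mathbf 0$ is $f(\beta(\alpha),\mathbf D)$. ∎

### A.2 Proof of Theorem 1

We first fix notation. Order the factors as before Proposition 2, and put

$$\rho=\rho_d,\qquad u_0=(1+\rho)/2,\qquad e(u)=\exp\{-q/(2u)\}.$$

If $0<u<v$, then $e(u)/e(v)\to0$ as $q\to\infty$. Throughout this subsection, $K$ denotes positive constants that may depend on $\mathcal H$, $p$ and fixed auxiliary numbers, but never on $q$ or $\boldsymbol\Lambda$. For $S\subset\mathcal H$, let

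$$I_S(\boldsymbol\Lambda)=P(Q_h>q\text{ for all }h\in S).$$

A *slice* consists of all elements of $\mathcal H$ with the same last factor. Two elements are *neighbours* if they agree in the first $d-1$ factors and their last factors have inner product $\pm\rho$. Let $\mathcal N$ be the set of neighbour pairs. Distinct elements of any $\mathcal F_s$ have inner product at most $1/2$ in modulus. Hence

$$|g'h|\le\rho/2\quad\text{if $g,h$ lie in different slices and are not neighbours.} \tag{3}$$

A *simplex* is obtained by fixing the first $d-1$ factors and letting the last one range over

- the three comparisons among three given levels, if $\mathcal F_d=\mathcal T_{a_d}$;
- all of $\mathcal F_d$, if $\mathcal F_d=\mathcal G_{a_d}$.

A simplex has $m=1+1/\rho$ elements, which sum to zero after a choice of signs. Any two of them are neighbours, and each neighbour pair lies in exactly one simplex.

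We measure heteroscedasticity by

$$\delta(S)=\max_{g,h\in S}\min\{t\ge0:\boldsymbol\Gamma_g\preceq e^t\boldsymbol\Gamma_h\}.$$

Put $\delta=\delta(\mathcal H)$. Let $\delta_1$ and $\delta_2$ be the maxima of $\delta(S)$ over slices and simplices, respectively. Any two elements are joined by one step within a slice and at most two steps within simplices, so

$$\delta\le\delta_1+2\delta_2. \tag{4}$$

The coordinatewise squares of the elements of $\mathcal T_a$ span $\mathbb R^a$ for $a\ge3$, and so do those of $\mathcal G_a$. This property passes to tensor products. Since $\boldsymbol\Gamma_h=\sum_i(h^{(i)})^2\boldsymbol\Lambda_i$ and $|h|=1$, we have $\delta=0$ exactly when the $\boldsymbol\Lambda_i$ coincide, and

$$\max_i\|\boldsymbol\Lambda_i-\mathbf I\|\le K\max_h\|\boldsymbol\Gamma_h-\mathbf I\|. \tag{5}$$

Applying the same invertible matrix to all $\mathbf Y_i$ changes neither the $Q_h$ nor $\delta$. In particular, $T_q(\boldsymbol\Lambda)=T_q(\mathbf I)$ if $\delta=0$.

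The first lemma rests on the classical expansion of the bivariate chi-square law.[15] The second is a quantitative version of the simplex bound for subspaces.[16] Combining convexity with such a bound is a familiar device in energy minimization.[17]

**Lemma 1.** *Let $\mathbf U,\mathbf V$ be jointly Gaussian standard normal vectors in $\mathbb R^p$, and let $r=\|\operatorname{Cov}(\mathbf U,\mathbf V)\|_F^2/p$. For every $q>0$,*

$$P(|\mathbf U|^2>q,\ |\mathbf V|^2>q)\ge\pi_q(r),$$

*and $\pi_q$ is nondecreasing and convex. For fixed $r<1$ and $0<u<(1+\sqrt r)/2<v$,*

$$K^{-1}e(u)\le\pi_q(r)\le Ke(v),\qquad q\ge1. \tag{6}$$

*Proof.* After separate rotations of $\mathbf U$ and $\mathbf V$, the cross-covariance is $\operatorname{diag}(\sqrt{r_1},\dots,\sqrt{r_p})$, and $r$ is the mean of the $r_j$.

Expand $F=\mathbb 1\{|\cdot|^2>q\}$ in Hermite polynomials as $\sum_\nu F_\nu\mathrm{He}_\nu$. The entire function $EF(\mathbf U+\mathbf t)=\sum_\nu F_\nu\mathbf t^\nu$ is rotation invariant, so it equals $\sum_j b_j|\mathbf t|^{2j}$. Thus $F_{2\nu}=b_j\,j!/\nu!$ for $|\nu|=j$, and all other coefficients vanish. By Hermite orthogonality,

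$$E[F(\mathbf U)F(\mathbf V)]=\sum_j b_j^2(j!)^2\sum_{|\nu|=j}\frac{(2\nu)!}{(\nu!)^2}\,r_1^{\nu_1}\cdots r_p^{\nu_p}=\sum_j b_j^2\,j!\,2^j\,E\Big(\sum_{l=1}^p r_l\zeta_l^2\Big)^j,$$

where the $\zeta_l$ are independent and standard normal. The right side is symmetric, convex and nondecreasing in $(r_1,\dots,r_p)$. This proves the first claims.

For (6), write $\mathbf U=(x'\otimes\mathbf I_p)\boldsymbol\xi$ and $\mathbf V=(y'\otimes\mathbf I_p)\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal in $\mathbb R^{2p}$ and unit vectors $x,y$ satisfying $x'y=\sqrt r$. Then

$$\min\{|\mathbf U|^2,|\mathbf V|^2\}=|\boldsymbol\xi|^2\psi(\boldsymbol\xi/|\boldsymbol\xi|),$$

where $\psi$ is continuous with maximum $(1+\sqrt r)/2$. Radius and direction are independent, so both bounds follow from the tail of $\chi^2_{2p}$. ∎

For $g,h\in\mathcal H$, let $r(g,h)$ be the number $r$ of Lemma 1 for the standardized vectors $\boldsymbol\Gamma_g^{-1/2}\mathbf Y_g$ and $\boldsymbol\Gamma_h^{-1/2}\mathbf Y_h$.

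**Lemma 2.** *The average of $r(g,h)$ over the pairs in a simplex $S$ is at least $\rho^2+K^{-1}\min\{\delta(S),1\}^2$.*

*Proof.* Index $S$ by $1,\dots,m$, with signs chosen so that its elements sum to zero. Let $\mathbf G$ be the joint covariance matrix of the $m$ standardized vectors. Let $\mathbf B$ be the $mp\times p$ matrix with blocks $\boldsymbol\Gamma_1^{1/2},\dots,\boldsymbol\Gamma_m^{1/2}$. Then $\mathbf G\mathbf B=\mathbf 0$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\mathbf B$. It has rank $p$, and $\operatorname{tr}\mathbf G=mp$. Therefore

$$\Big\|\mathbf G-\frac m{m-1}(\mathbf I-\boldsymbol\Pi)\Big\|_F^2=\|\mathbf G\|_F^2-\frac{m^2p}{m-1}=p\sum_{i\ne j}\big(r(i,j)-\rho^2\big).$$

With $\overline{\boldsymbol\Gamma}=m^{-1}\sum_i\boldsymbol\Gamma_i$, the $i$th diagonal block of the matrix on the left is

$$\rho\big(\boldsymbol\Gamma_i^{1/2}\overline{\boldsymbol\Gamma}^{-1}\boldsymbol\Gamma_i^{1/2}-\mathbf I\big).$$

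Let $\eta$ be the largest operator norm of the $m$ matrices in parentheses. The left side is then at least $\rho^2\eta^2$. If $\eta\le1/3$, then $(1-\eta)\overline{\boldsymbol\Gamma}\preceq\boldsymbol\Gamma_i\preceq(1+\eta)\overline{\boldsymbol\Gamma}$, and so $\delta(S)\le\log\frac{1+\eta}{1-\eta}\le3\eta$. In all cases, $\eta\ge\min\{\delta(S),1\}/3$. ∎

Lemmas 1 and 2 and Jensen's inequality give, for every $q>0$,

$$\frac1{|\mathcal N|}\sum_{S\in\mathcal N}I_S(\boldsymbol\Lambda)\ge\pi_q\big(\rho^2+K^{-1}\min\{\delta_2,1\}^2\big). \tag{7}$$

For $\boldsymbol\Lambda=\mathbf I$, each summand equals $\pi_q(\rho^2)$.

Let $T_q^B$ be the analogue of $T_q$ for a slice $B$. By inclusion–exclusion,

$$T_q=\sum_BT_q^B-\sum_{S\in\mathcal N}I_S+R,\qquad R=\sum_{S\in\mathcal R}(-1)^{|S|+1}I_S. \tag{8}$$

Here $\mathcal R$ consists of the sets that meet at least two slices and are not neighbour pairs. The next lemma provides the uniformity near the homoscedastic model.

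**Lemma 3.** *There are $\delta_0\in(0,1]$ and $u_2\in(1/2,u_0)$ such that, for each fixed $u>u_2$,*

$$|R(\boldsymbol\Lambda)-R(\mathbf I)|\le K\delta^2e(u)\qquad\text{whenever }\delta\le\delta_0\text{ and }q\ge1.$$

*Proof.* **Normalization.** By a common linear transformation, we may assume that the $\boldsymbol\Lambda_i$ have average $\mathbf I$. The $\boldsymbol\Gamma_h$ then also have average $\mathbf I$, so $e^{-\delta}\mathbf I\preceq\boldsymbol\Gamma_h\preceq e^\delta\mathbf I$. By (5), the array $\mathbf E=(\boldsymbol\Lambda_i-\mathbf I)_i$ has norm at most $K\delta$. In this proof, we regard $I_S$ and $R$ as functions of $\mathbf E$.

The group of permutations of the levels of each factor acts transitively on the indices $i$. It preserves $\mathcal H$ up to signs, as well as slices and neighbours. Writing $\mathbf E^\sigma$ for the permuted array, we obtain

$$R(\mathbf E^\sigma)=R(\mathbf E),\qquad \operatorname{ave}_\sigma\mathbf E^\sigma=\mathbf 0. \tag{9}$$

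**Polar coordinates.** Write $\mathbf Y_i=\boldsymbol\Lambda_i^{1/2}\boldsymbol\xi_i$, where $\boldsymbol\xi$ is standard normal in $\mathbb R^N$ and $N=Ap$. Put $\omega=\boldsymbol\xi/|\boldsymbol\xi|$. Then

$$Q_h=|\boldsymbol\xi|^2\gamma_h(\omega,\mathbf E),\qquad \gamma_h(\omega,\mathbf E)=\omega'\mathbf P_h(\mathbf E)\,\omega.$$

Here $\mathbf P_h(\mathbf E)$ is an orthogonal projection that is smooth in $\mathbf E$ near zero, with $\mathbf P_h(\mathbf 0)=hh'\otimes\mathbf I_p$. Consequently,

$$I_S(\mathbf E)=E\,\Psi(m_S(\omega,\mathbf E)),\qquad m_S=\min_{h\in S}\gamma_h,\qquad \Psi(t)=P(\chi^2_N>q/t),$$

with $\Psi(0)=0$.

We claim that, for $S\in\mathcal R$,

$$m_S(\omega,\mathbf 0)\le u_1:=\max\Big\{\frac{1+\rho/2}2,\frac{1+2\rho}3\Big\}<u_0.$$

Suppose that $S$ contains non-neighbours $g,h$ from different slices. Then the claim follows from (3) and $\|\mathbf P_g(\mathbf 0)+\mathbf P_h(\mathbf 0)\|=1+|g'h|$. Otherwise, all elements of $S$ agree in their first $d-1$ factors, they are pairwise neighbours, and $|S|\ge3$. The sum of three of their projections has norm at most $1+2\rho$, which again gives the claim.

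Put $u_2=(u_1+u_0)/2$. Choose $\delta_0$ so small that $m_S(\omega,\mathbf E^\sigma)\le u_2$ for all $S\in\mathcal R$, $\omega$ and $\sigma$. Differentiating the chi-square tail shows that

$$J:=\sup_{0\le t\le u_2}|\Psi''(t)|\le K\sup_{x\ge q/u_2}x^{N/2+3}e^{-x/2}\le Ke(u).$$

Since $\Psi'(0)=0$, we also have $|\Psi'(t)|\le Jt$ on $[0,u_2]$.

**Near ties.** For distinct $g,h\in\mathcal H$ and $\varepsilon>0$, at $\mathbf E=\mathbf 0$,

$$E\big[\gamma_h\,\mathbb 1\{|\gamma_g-\gamma_h|\le\varepsilon\}\big]\le K\varepsilon. \tag{10}$$

To see this, note that the nonzero eigenvalues of $\mathbf P_g(\mathbf 0)-\mathbf P_h(\mathbf 0)$ are $\pm s$, with $s=\sqrt{1-(g'h)^2}$, each of multiplicity $p$. Let $V_+$ and $V_-$ be the squared norms of the projections of $\boldsymbol\xi$ onto the two eigenspaces. The variables

$$w=\frac{V_++V_-}{|\boldsymbol\xi|^2},\qquad z=\frac{V_+-V_-}{V_++V_-}$$

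are independent, and $(1+z)/2\sim\operatorname{Beta}(p/2,p/2)$. Thus $P(|z|\le x)\le Kx$ for all $x>0$. As $\gamma_g-\gamma_h=swz$ and $\gamma_h\le w$, conditioning on $w$ gives (10). The same representation shows that exact ties have probability zero.

**Expansion.** Fix $S\in\mathcal R$. Let $h^*=h^*(\omega)$ attain the minimum $m_S(\omega,\mathbf 0)$, and let $\lambda_\omega$ be the derivative of $\gamma_{h^*}(\omega,\cdot)$ at zero. The minimizer at $\mathbf E^\sigma$ can differ from $h^*$ only on the event $\mathcal B$ that another $\gamma_h(\omega,\mathbf 0)$, $h\in S$, lies within $K\delta$ of $\gamma_{h^*}(\omega,\mathbf 0)$. Hence

$$\big|m_S(\omega,\mathbf E^\sigma)-m_S(\omega,\mathbf 0)-\lambda_\omega(\mathbf E^\sigma)\big|\le K\delta^2+K\delta\,\mathbb 1_{\mathcal B}.$$

Write $m_0=m_S(\omega,\mathbf 0)$. Taylor's formula gives

$$\big|\Psi(m_S(\omega,\mathbf E^\sigma))-\Psi(m_0)-\Psi'(m_0)\lambda_\omega(\mathbf E^\sigma)\big|\le KJ\big(\delta^2+\delta\,m_0\mathbb 1_{\mathcal B}\big).$$

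By (10), the right side has expectation at most $KJ\delta^2$. By (9), the linear term vanishes when we average over $\sigma$. Therefore

$$|\operatorname{ave}_\sigma I_S(\mathbf E^\sigma)-I_S(\mathbf 0)|\le K\delta^2e(u).$$

Summing over $S\in\mathcal R$ and using the invariance of $R$ proves the lemma. ∎

*Proof of Theorem 1.* Put $\Delta=T_q(\mathbf I)-T_q(\boldsymbol\Lambda)$. We prove two statements by induction on $d$. In both, "large $q$" refers to a threshold that does not depend on $\boldsymbol\Lambda$.

(a) For each $u\in(0,u_0)$ and large $q$, we have $\Delta\ge\min\{\delta,1\}^2e(u)$.

(b) For each $\eta>0$, there is a $u>u_0$ such that, for large $q$, $\delta\ge\eta$ implies $\Delta\ge e(u)$.

Statement (a) implies the theorem.

Let $\Delta_B=T_q^B(\mathbf I)-T_q^B(\boldsymbol\Lambda)$. If $d=1$, the slices are singletons, so $\Delta_B=0$ and $\delta_1=0$. If $d>1$, the slice with last factor $y$ is a model of the same kind with $d-1$ factors, based on the independent vectors $\sum_jy^{(j)}\mathbf Y_{(i,j)}$. The induction hypothesis applies to it, with $(1+\rho_{d-1})/2\ge u_0$ in place of $u_0$. In particular, $\Delta_B\ge0$ for large $q$. The arguments below therefore cover both the initial case and the induction step.

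**Proof of (b).** Apply the second Bonferroni inequality to the exceedance events of the slices. Together with (3) and Lemma 1, it gives, for every fixed $v>u_0$,

$$T_q(\mathbf I)\ge\sum_BT_q^B(\mathbf I)-Ke(v).$$

On the other hand, neighbours lie in different slices, so

$$T_q(\boldsymbol\Lambda)\le\sum_BT_q^B(\boldsymbol\Lambda)-\max_{S\in\mathcal N}I_S(\boldsymbol\Lambda).$$

Thus

$$\Delta\ge\sum_B\Delta_B+\max_{S\in\mathcal N}I_S(\boldsymbol\Lambda)-Ke(v).$$

By (4), $\delta\ge\eta$ implies $\delta_1\ge\eta/3$ or $\delta_2\ge\eta/3$.

- In the first case, induction hypothesis (b) gives $\Delta_B\ge e(u')$ for some slice and a fixed $u'>u_0$.
- In the second case, (7) and (6) give $\max_SI_S(\boldsymbol\Lambda)\ge K^{-1}e(u')$ for a fixed $u'>u_0$.

Take the smaller of these values of $u'$. Choosing $u=v\in(u_0,u')$ proves (b).

**Proof of (a).** As $e(u)$ increases with $u$, we may assume $u_2<u<u_0$. If $\delta\ge\delta_0$, the claim follows from (b). Let $\delta<\delta_0$, and choose $u'\in(u,u_0)$. Induction hypothesis (a) gives

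$$\sum_B\Delta_B\ge\delta_1^2e(u').$$

By convexity, for $r\ge\rho^2$,

$$\pi_q(r)-\pi_q(\rho^2)\ge\frac{r-\rho^2}{\rho^2}\big(\pi_q(\rho^2)-\pi_q(0)\big).$$

Since $1/2<u'<u_0$, (6) shows that $\pi_q(\rho^2)-\pi_q(0)\ge K^{-1}e(u')$ for large $q$. Hence (7) yields

$$\sum_{S\in\mathcal N}\big(I_S(\boldsymbol\Lambda)-I_S(\mathbf I)\big)\ge K^{-1}\delta_2^2e(u').$$

Insert these bounds and Lemma 3 into (8), and use (4). For large $q$, we obtain

$$\Delta\ge K^{-1}\delta^2e(u')-K\delta^2e(u)\ge\delta^2e(u).$$

This completes the induction. ∎

### A.3 Proof of Theorem 2

Consider a standard family. Split $\mathbf Z\sim\mathcal N_k(\mathbf 0,\mathbf D)$ into $A$ blocks of length $b$, and multiply each block by $\mathbf M$. This gives independent vectors with $\boldsymbol\Lambda_i=\mathbf M\mathbf D^{(i)}\mathbf M'$, so $f(\beta,\mathbf D)=T_q(\boldsymbol\Lambda)$ for $q=\chi^2_{p,1-\beta}$. Put $\alpha_0=P(\chi^2_p>q_0)$. By Theorem 1,

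$$f(\beta,\mathbf D)\le f(\beta,\mathbf I_k)\qquad\text{for }0<\beta\le\alpha_0, \tag{11}$$

with equality exactly when the $\mathbf M\mathbf D^{(i)}\mathbf M'$ coincide. Recall that $\beta(\alpha)\le\alpha$.

(ii) Under (2), we have $\alpha=f(\beta(\alpha),\mathbf D_\kappa)=f(\beta(\alpha),\mathbf I_k)$. Validity and the statement on equality follow from (11) and Proposition 1. If (2) fails, then $f(\beta(\alpha),\mathbf I_k)>f(\beta(\alpha),\mathbf D_\kappa)=\alpha$. The procedure is then invalid by Proposition 1(iii).

(i) Let $f_j$ be the function $f$ of the $j$th component, and take the smallest $\alpha_0$ of the standard components. For a single matrix, $f_j(\beta,\mathbf D)=\beta$, so (11) holds for all $\beta$.

The acceptance region of each component is closed, convex and symmetric in $\mathbf Z$. The Gaussian correlation inequality[12] states that, under a centred Gaussian law, an intersection of such sets has probability at least the product of their probabilities. Hence, for $\beta\le\alpha_0$,

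$$1-f(\beta,\mathbf D)\ge\prod_j\big(1-f_j(\beta,\mathbf D)\big)\ge\prod_j\big(1-f_j(\beta,\mathbf I_k)\big)=1-f(\beta,\mathbf I_k).$$

The last equality holds because orthogonal components are independent when $\mathbf D=\mathbf I_k$. In a balanced design, $\mathbf D_\kappa=k\mathbf I_k$, and Proposition 1(iii) applies.

(iii) Hayter's theorem[7] states that, for independent $Y_i\sim\mathcal N(0,\lambda_i)$ and every $q>0$, the probability

$$P\big((Y_i-Y_j)^2\le q(\lambda_i+\lambda_j)\text{ for all }i<j\big)$$

is minimal when the $\lambda_i$ are equal. Thus (11) holds for all $\beta$ for the components in question, and the proof of (i) applies at every level. ∎

### A.4 Proof of Proposition 2

Hunter's inequality[13] states that, for events indexed by the vertices of a tree,

$$P\Big(\bigcup_vA_v\Big)\le\sum_vP(A_v)-\sum_{\text{edges }vw}P(A_v\cap A_w).$$

The pairs in $\mathcal F_d$ with inner product $\pm\rho_d$ form a connected graph. Choose a spanning tree of this graph and apply the inequality to the exceedance events of the slices. After fixing the first $d-1$ factors, each intersection probability is at least $I_S(\boldsymbol\Lambda)$ for the neighbour pair $S$ belonging to that edge.

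Now average over all permutations of factor levels. These act transitively on $\mathcal N$, so (7) gives

$$T_q(\boldsymbol\Lambda)\le\sum_BT_q^B(\boldsymbol\Lambda)-(L_d-1)\pi_q(\rho_d^2).$$

There are $L_d$ slices, and a singleton has exceedance probability $\beta$. Induction on $d$ proves the claim. ∎

### A.5 Proof of Proposition 3

Given $Z_1$, the $k-1$ acceptance events are independent, and their conditional probabilities are strictly decreasing in $|Z_1|$. Chebyshev's association inequality therefore gives

$$f(\beta,\mathbf D)<1-(1-\beta)^{k-1}$$

for every $\mathbf D$ and every $\beta\in(0,1)$. As $D_{11}\to0$ with the other entries fixed, the statistics become independent, so the right side is the supremum. Taking $\mathbf D=\mathbf D_\kappa$ and $\beta=\beta(\alpha)$ shows that it exceeds $\alpha$.

In a balanced design, the permutation limit of the largest absolute standardized contrast is $\max_{j\ge2}|\zeta_j-\zeta_1|/\sqrt2$, with independent standard normal $\zeta_j$. As $k\to\infty$, this is $(1+o_P(1))\sqrt{\log k}$. Hence $\beta(\alpha)=k^{-1/2+o(1)}$, and $(1-\beta(\alpha))^{k-1}\to0$. ∎
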